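# A Multi-sink Stochastic Fixed Charge Transportation Problem: Tight Worst-Case Bounds for Simulation-Based Rolling Horizon Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a producer who serves $n$ customers within a deadline $H$ by accepting or declining transportation offers. Each offer has a fixed charge, and a capacity and a unit cost on each lane. Demand left at the deadline is served at a spot price. Offers and demands may be arbitrarily dependent, and their distribution is accessed through a conditional simulator. Let $\Lambda$ be the ratio between the spot cost of the largest total demand and the cost of the cheapest shipment. We give a rolling horizon policy whose simulations are nested to depth $W$ and whose expected cost is at most $2(W+1)\Lambda^{1/(W+1)}$ times the multi-stage optimum, for every $H$. For each fixed $W$, this bound is optimal up to a constant factor among policies of depth $W$ whose sample size does not depend on the distribution. We then determine the number of scenarios needed by any method. With $N=\max\{n,H,\Lambda\}$ large, a worst-case ratio $R$ between $(\ln N)^2$ and $N^{1/56}$ requires, and is achieved with, $N^{\Theta(\ln N/\ln R)}$ scenarios. The lower bounds use many customers and already hold for multi-stage set cover with deterministic costs.

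**Keywords:** Logistics, Fixed charge transportation problem, Multi-stage stochastic programming, Rolling horizon, Worst-case analysis, Sample complexity.

## 1. Introduction

A multi-stage stochastic program with a long horizon can rarely be solved to optimality. The usual remedy is the *rolling horizon approach*, in which each decision is taken from a look-ahead model with few stages (see [7] for a bibliography). Bertazzi and Maggioni [3] compared this approach with the optimal policy in the worst case, for a single-sink fixed charge transportation problem. Their look-ahead models have $W+1$ stages and are obtained by truncating the horizon. They found that the ratio is unbounded in general. In an uncapacitated case it equals the ratio of the largest to the smallest price, and a third stage does not improve it.

Their results raise a broader question. What is the best guarantee obtainable from a look-ahead with a given number of stages, or a given number of scenarios, if it may be designed freely? We answer this question for a multi-sink version of their problem, with lane capacities, integer quantities and a spot price at the deadline. We allow arbitrary dependence over time and assume that scenarios come from a conditional simulator. We measure a look-ahead by its *depth*, the number of nested levels of simulation. A sampled $(W+1)$-stage scenario tree has depth $W$.

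Shapiro and Nemirovski [13] argued that the number of scenarios needed by general multi-stage programs grows exponentially with the number of stages. For covering problems, Swamy and Shmoys [14] gave approximation algorithms that are polynomial for each fixed number of stages. Byrka and Srinivasan [4] made the approximation ratios independent of the number of stages, but the running time still depends on it exponentially.

Nested simulation avoids this dependence in several cases. Chen and Goldberg [8] treat optimal stopping with a fixed additive error. AmaniHamedani et al. [2] obtain relative errors for stopping problems from stronger oracles. Cetin et al. [5] and Zhang and Jaillet [17] treat packing and convex programs with an additive error proportional to the horizon. These results leave open whether covering problems with many stages admit a good relative guarantee from polynomially many scenarios.

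Let $\Lambda$ and $N$ be as in the abstract. Our contributions are the following:

- a rolling horizon policy of depth $W$, which solves only elementary two-stage programs and has worst-case ratio at most $2(W+1)\Lambda^{1/(W+1)}$ (Theorem 1);
- a lower bound of $\Lambda^{1/(W+1)}/(2(W+1))$ for every policy of depth $W$ whose sample size does not depend on the distribution, so that the exponent $1/(W+1)$ is exact (Theorem 2);
- a lower bound on the number of scenarios that any policy needs for its first decision, whatever its depth and computing time (Theorem 3);
- the resulting scenario complexity $N^{\Theta(\ln N/\ln R)}$ of a ratio $R$, for $(\ln N)^2\le R\le N^{1/56}$ (Theorem 4).

Thus polynomially many scenarios give the ratio $N^{\epsilon}$ for any fixed $\epsilon>0$, but cannot give $N^{o(1)}$. The ratio $(\ln N)^2$ takes $N^{\Theta(\ln N/\ln\ln N)}$ scenarios. The lower bounds use no complexity assumption.

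Our policy adapts the greedy covering method [16], with geometrically changing thresholds, to nested simulation. Its closest deterministic relative is the multi-pass streaming algorithm of Chakrabarti and Wirth [6]. Their ratio has the same form, and their lower bound also uses finite geometries. Similar trade-offs are known for rounds of communication [11] and of adaptivity [1, 9]. Those lower bounds limit rounds, whereas Theorem 3 allows fully adaptive sampling. Our instances use the linear secret sharing and authentication schemes of [12] and [15]. The idea that two processes may differ only in deeply nested conditional laws goes back to Hoover and Keisler [10].

Section 2 describes the problem and Section 3 formulates it. Section 4 contains the worst-case analysis for a given depth, and Section 5 the analysis for a given number of scenarios. Section 6 concludes.

## 2. Problem Description

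A producer serves a set $I$ of $n$ customers, or *sinks*. Information arrives through signals $\xi_0,\ldots,\xi_H$ with finite support, where $\xi_0$ is deterministic. We call $\xi_{[t]}=(\xi_0,\ldots,\xi_t)$ a *history* and $\xi_{[H]}$ a *scenario*.

At each period $t\in T=\{0,\ldots,H-1\}$, the producer observes $\xi_t$ and one offer. After paying the fixed charge $Q_t$, the producer may send up to $K_{ti}$ units to each sink $i$, at unit cost $P_{ti}$. The offer then expires. Simultaneous offers are represented by consecutive periods with no new information. The demand $L_i$ of sink $i$ is known at the deadline $H$ at the latest, and each missing unit costs the spot price $M$.

For $n=1$ this is the problem of [3], with integer quantities, general dependence, and a spot price in place of the hard demand constraint. When demand is known before it is shipped, their unit inventory cost $h$ is represented by adding $ht$ to $P_{ti}$ and $hH$ to $M$.

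## 3. A Multi-stage Stochastic Programming Formulation

We use the following notation.

*Deterministic parameters:*

- $M$: unit spot price;
- $D\ge1$: integer upper bound on the total demand;
- $m\in(0,M]$: lower bound on the cost of a nonempty shipment, so that $Q_t+P_{ti}\ge m$ whenever $K_{ti}>0$.

*Stochastic parameters:*

- $Q_t\ge0$, $P_{ti}\ge0$ and $K_{ti}\in\mathbb Z_+$: functions of $\xi_{[t]}$;
- $L_i\in\mathbb Z_+$: functions of $\xi_{[H]}$, with $\sum_iL_i\le D$.

*Decision variables:*

- $x_t\in\{0,1\}$: equal to 1 if offer $t$ is bought;
- $y_{ti}\in\mathbb Z_+$: quantity sent to sink $i$ at period $t$.

The model is

$$
\begin{aligned}
z^*=\min\quad&\mathbb E\Big[\sum_{t\in T}\Big(Q_tx_t+\sum_{i\in I}P_{ti}y_{ti}\Big)+M\sum_{i\in I}\Big(L_i-\sum_{t\in T}y_{ti}\Big)^+\Big]\\
\text{s.t.}\quad&y_{ti}\le K_{ti}x_t,\qquad t\in T,\ i\in I,\\
&x_t,\ y_t\text{ are functions of }\xi_{[t]},\qquad t\in T.
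\end{aligned}\tag{1}
$$

We put $\Lambda=DM/m$ and call $N=\max\{n,H,\Lambda\}$ the *size* of the instance. For a nonnegative vector $U$, let $|U|=\sum_iU_i$. The cost of shipping $y$ at period $t$ is

$$c_t(y)=Q_t\mathbf 1\{y\ne0\}+\sum_iP_{ti}y_i.$$

This function is nondecreasing and subadditive.

A *policy* knows $n,H,D,m,M$ and observes the real signals and offers as they occur. It learns about the distribution by calling a simulator, as in [14]. A call takes a history and returns an independent scenario from the corresponding conditional law, together with its offers and demands. The expected cost of a policy includes its own randomness. Its *worst-case ratio* on a class of instances is the least $R$ such that this cost is at most $Rz^*$ throughout the class.

Observed histories have depth 0. A call conditioned on a history of depth $e$ has depth $e+1$, and so do the new histories that it generates. A policy has *depth $W$* if it conditions only on observed or generated histories and all its calls have depth at most $W$. This class includes every rolling horizon rule that samples a $(W+1)$-stage tree at each period, whatever its branching dates and however the tree is used. It also allows a simulated scenario to branch at many dates.

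## 4. Worst-Case Analysis of the Rolling Horizon Approach

### 4.1. A layered rolling horizon policy

Fix $W\ge0$ and put

$$\rho=\Lambda^{1/(W+1)},\qquad \beta_j=\frac mD\rho^j\quad(0\le j\le W+1),\qquad S=\lceil7Hn\Lambda^2\rceil.$$

Note that $\beta_{W+1}=M$. The policy has $W$ layers. At period $t$, layer $j$ chooses a vector $y_t^j$, and the producer ships $\sum_jy_t^j$. The shortfall left at the deadline by the first $j$ layers is

$$U^0=L,\qquad U^j=\Big(U^{j-1}-\sum_{t\in T}y_t^j\Big)^+.$$

Layer $j$ is willing to pay $\beta_j$ for each unit that it removes from $U^{j-1}$.

At each period the layers act in the order $1,\ldots,W$. Layer $j$ draws $S$ scenarios from the current history. On each of them it runs layers $1,\ldots,j-1$ from their present state to the deadline, using fresh calls. This gives samples $\tilde U^1,\ldots,\tilde U^S$ of $U^{j-1}$. With $Y=\sum_{t'<t}y_{t'}^j$, it takes as $y_t^j$ an optimal integer solution of the two-stage program

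$$
\min\Big\{c_t(y)+\frac{\beta_j}{S}\sum_{\sigma=1}^S\big|(\tilde U^\sigma-Y-y)^+\big|\ :\ 0\le y\le K_t-\sum_{l<j}y_t^l\Big\}.\tag{2}
$$

Once the fixed charge is paid, (2) separates by sink, and at most $D$ units per sink are useful. It can therefore be solved by enumeration. Let $z^W$ be the expected cost of this policy.

**Theorem 1.** *For every instance of model (1) and every $W\ge0$,*

$$z^W\le2(W+1)\Lambda^{1/(W+1)}z^*.$$

*The policy has depth $W$, makes at most $(1+HS)^W$ calls, and performs $(2N)^{O(W+1)}$ arithmetic operations.*

**Proof** Let $B_j$ be the number of calls needed to run the first $j$ layers along a scenario. Then $B_0=0$ and $B_j\le B_{j-1}+HS(1+B_{j-1})$, so $1+B_j\le(1+HS)^j$. By induction, these calls have depth at most $j$. Since $D\le\Lambda$, the bound on operations follows.

Put $u_j=\mathbb E|U^j|$. Every solution pays at least $m$ whenever $L\ne0$. Hence

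$$\beta_0u_0\le m\Pr(L\ne0)\le z^*.\tag{3}$$

*Sampling error.* Fix a layer $j$. Let $\mathcal G_t$ contain all real and simulated information available just before this layer samples at period $t$. The lower layers never use the decisions or samples of layer $j$ or of higher layers. Thus, given $\mathcal G_t$, the real vector $U^{j-1}$ and its $S$ samples are independent and identically distributed.

The reduction in shortfall obtained by shipping $y$ is

$$g_t(y)=\sum_i\min\{y_i,(U_i^{j-1}-Y_i)^+\}=\sum_i\sum_{\ell=1}^{y_i}\mathbf 1\{U_i^{j-1}-Y_i\ge\ell\}.$$

Let $\bar g_t$ be its conditional expectation given $\mathcal G_t$, and $\tilde g_t$ its sample average. Program (2) maximizes $\beta_j\tilde g_t(y)-c_t(y)$. If $y$ depends only on $\mathcal G_t$ and the samples, conditional independence gives

$$\mathbb E\,\bar g_t(y)=\mathbb E\,g_t(y).\tag{4}$$

Let $\pi_{i\ell}=\Pr(U_i^{j-1}-Y_i\ge\ell\mid\mathcal G_t)$, let $\tilde\pi_{i\ell}$ be its sample estimate, and put

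$$e_t=\sum_{i\in I}\sum_{\ell=1}^D|\tilde\pi_{i\ell}-\pi_{i\ell}|.$$

For $y\le y'$, the increments of $\bar g_t$ and $\tilde g_t$ from $y$ to $y'$ differ by at most $e_t$. The conditional variance of $\tilde\pi_{i\ell}$ is at most $\pi_{i\ell}/S$, and $\mathbb E\sum_{i,\ell}\pi_{i\ell}\le u_0$. The Cauchy–Schwarz inequality and (3) give

$$\mathbb Ee_t^2\le\frac{nDu_0}{S}\le\frac{nD^2z^*}{mS}.$$

Put $\Delta_t=5\beta_j^2e_t^2/(4m)$. By the arithmetic–geometric mean inequality and $\beta_j\le M$,

$$\beta_je_t\le\frac m5+\Delta_t,\qquad\sum_t\mathbb E\Delta_t\le\frac{5Hn\Lambda^2}{4S}z^*\le\frac{z^*}{5}.\tag{5}$$

*Cost of a layer.* Since $y=0$ is feasible in (2), we have $c_t(y_t^j)\le\beta_j\tilde g_t(y_t^j)$. A nonempty shipment costs at least $m$, so (5) gives

$$\tfrac45c_t(y_t^j)\le\beta_j\bar g_t(y_t^j)+\Delta_t.$$

This also holds for an empty shipment. Moreover, $\sum_tg_t(y_t^j)=|U^{j-1}|-|U^j|$. By (4) and (5),

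$$\tfrac45\,\mathbb E\sum_tc_t(y_t^j)\le\beta_ju_{j-1}+\tfrac15z^*.\tag{6}$$

*Shortfall after a layer.* Let $y^*$ be an optimal solution of (1), with shortfall $U^*$, and put

$$v_t=\Big(y_t^*-\sum_{l\le j}y_t^l\Big)^+.$$

The vector $y_t^j+v_t$ is feasible in (2), and its cost exceeds that of $y_t^j$ by at most $c_t(y_t^*)$. Therefore

$$\beta_j[\tilde g_t(y_t^j+v_t)-\tilde g_t(y_t^j)]\le c_t(y_t^*).$$

If $v_t\ne0$, then $c_t(y_t^*)\ge m$. In every case, (5) yields

$$\beta_j[\bar g_t(y_t^j+v_t)-\bar g_t(y_t^j)]\le\tfrac65c_t(y_t^*)+\Delta_t.\tag{7}$$

On each scenario we have $(U^{j-1}-Y-y_t^j)^+\ge U^j$ and $U^j\le U^*+\sum_tv_t$. It follows that

$$\sum_t[g_t(y_t^j+v_t)-g_t(y_t^j)]\ge\sum_i\sum_t\min\{v_{ti},U_i^j\}\ge\sum_i\min\Big\{\sum_tv_{ti},U_i^j\Big\}\ge|U^j|-|U^*|.$$

We sum (7) over $t$ and use (4), (5) and $\beta_j\le M$ to obtain

$$\beta_ju_j\le\tfrac65\,\mathbb E\sum_tc_t(y_t^*)+M\,\mathbb E|U^*|+\tfrac15z^*\le\tfrac75z^*.\tag{8}$$

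*Total cost.* By (3) and (8), $\beta_ju_{j-1}\le\frac75\rho z^*$ for $1\le j\le W+1$. By (6), each layer costs at most $\frac14(7\rho+1)z^*\le2\rho z^*$. The spot cost is $\beta_{W+1}u_W\le2\rho z^*$. Subadditivity of $c_t$ completes the proof. □

In particular, $W=\lceil\ln\Lambda\rceil$ gives a ratio of at most $2e(\ln\Lambda+2)$.

### 4.2. Tightness of the bound

All our lower bounds use *set cover instances*. In these instances the offers are deterministic, the unit costs are zero, and capacities and demands are 0 or 1. An offer *serves* sink $i$ if its capacity for $i$ is 1.

**Theorem 2.** *Let $W\ge0$ and let $q$ be a prime. Consider a policy of depth $W$ whose number of calls is bounded by some function of $n,H,D,m,M$. Its worst-case ratio on set cover instances with $\Lambda=q^{W+1}$ is at least*

$$\frac{\Lambda^{1/(W+1)}}{W+1}.$$

**Proof** Put $k=W+1$ and let $\mathbb F$ be the field with $q$ elements.

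*Instances.* There are $k$ phases of $q^2$ periods each. No information arrives within a phase. After phase $j$, an independent uniform signal $(\zeta_j,\lambda_j)\in\mathbb F\times\{1,\ldots,b\}$ is revealed. The integer $b$ is chosen later, and we call $\lambda_j$ a *label*. A node of level $j$ is a sequence of $j$ such signals.

Each node $v$ has a *state* $s(v)\in\mathbb F$, and each non-leaf node has a *mask* $r(v)\in\mathbb F$. The child $v'$ reached from $v$ by the signal $(\zeta,\lambda)$ has state

$$s(v')=s(v)\zeta+r(v).$$

An instance is specified by the masks and by the root state, which is 0 or 1. States and masks are not part of the signals. Along a scenario $v_0,\ldots,v_k$, write $s_j=s(v_j)$.

A sink is a list of guesses

$$(\hat s_0;\hat\zeta_1,\hat s_1;\ldots;\hat\zeta_k,\hat s_k),\qquad\hat s_0=0,$$

with all other entries in $\mathbb F$. Its demand is 1 exactly when $\hat\zeta_j=\zeta_j$ for all $j$ and $\hat s_k=s_k$. Phase $j$ has one offer for each $(s,r)\in\mathbb F^2$. This offer costs 1 and serves the sinks with

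$$\hat s_{j-1}\ne s,\qquad\hat s_j=s\hat\zeta_j+r.$$

We take $m=1$, $M=q$ and $D=q^{k-1}$, so that $\Lambda=q^k$.

*Optimal costs.* Suppose that the root state is 1. In phase $j$, buy the offer $(s_{j-1},r(v_{j-1}))$ and use all its capacity. A sink with positive demand guesses the first state wrongly and the last state correctly. For some $j$, it therefore has $\hat s_{j-1}\ne s_{j-1}$ and $\hat s_j=s_j$, and it is served in phase $j$. Hence $z^*\le k$.

Suppose that the root state is 0. Then there is a sink whose guesses are all correct, and it has positive demand. The offer $(s,r)$ of phase $j$ serves it only if

$$s\ne s_{j-1},\qquad(s-s_{j-1})\zeta_j=r(v_{j-1})-r.$$

When the offer is made, this event has conditional probability at most $1/q$. A solution that buys $X$ offers thus has expected cost at least $\mathbb EX+q(1-\mathbb EX/q)=q$. Hence $z^*\ge q$.

*What the scenarios reveal.* Choose the masks independently and uniformly. Given a fixed set of leaves, call these leaves *exposed*. Call a non-leaf node exposed if at least two of its children are exposed.

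We claim that if $v$ is not exposed, then the joint law of the states of the exposed leaves below $v$, given $s(v)$, does not depend on $s(v)$. This is trivial for a leaf. For a non-leaf node, induction shows that the subtrees of its unexposed children contribute independent observations, with laws that do not depend on the states of these children. There is at most one exposed child, and the mask $r(v)$ makes its state uniform. The claim follows.

Let the policy make at most $B$ calls, and fix its internal randomness. A *record* consists of the real scenario and the outputs of all calls, including their demands. At most $k(B+1)$ labels are drawn. Call the record *regular* if these labels are distinct. A record is irregular with probability at most $k^2(B+1)^2/b$.

Take the leaves of a regular record as the exposed leaves. Consider a node of depth $e$, where the depth of a node is the least depth of its histories. At most one of its children lies on the scenario with which the node was first observed or generated. Its other children in the record come from calls conditioned on that node, so they have depth at least $e+1$. By induction on $\ell$, an exposed node of level $k-\ell$ and depth $e$ has a leaf of depth at least $e+\ell$ in its subtree. Since $W<k$, the root is not exposed.

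The probability of a record is the probability of its signals times the probability that the masks produce its leaf states. By the claim, each regular record has the same probability under both root states. The cost paid by the policy is a function of the record and is at most $H+MD$. Its mean is at least $q$ under root state 0. Under root state 1, its mean is therefore at least

$$q-(H+MD)\frac{k^2(B+1)^2}{b}.$$

Some choice of masks attains at least this mean, while $z^*\le k$. Since $B$ does not depend on $b$, we may let $b\to\infty$. □

By Bertrand's postulate, the worst-case ratio on instances with $DM/m\le\Lambda$ is at least $\Lambda^{1/(W+1)}/(2(W+1))$ for every $\Lambda\ge1$. For fixed $W$, the best possible ratio is thus $\Theta(\Lambda^{1/(W+1)})$.

## 5. Scenario Complexity

We now remove the restriction on depth. The previous instances are then easy, because two suitable children reveal the state of a node, and about $2^k$ scenarios reveal the root state. We replace the factor 2 by a fixed power of the instance size.

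To do so, we run many such processes side by side and let their signals arrive at different periods. One branching of the simulation then gives information on only one process. A second masking step makes this information useless until many processes have been examined.

**Theorem 3.** *There is a constant $q_0$ with the following property. For every prime $q\ge q_0$ and integer $k\ge1$, there is a family of set cover instances of size at most $q^{14k}$ on which every policy making at most $q^{k^2}$ calls before its first decision has worst-case ratio at least $\frac1{16}\sqrt{q/k}$.*

We describe the instances, prove two lemmas, and then prove the theorem.

### 5.1. The instances

Let $\mathbb F$ be the field with $q$ elements, and choose a prime $p$ with $q^{3k}\le p\le2q^{3k}$. Let $G=\mathbb Z_p^2$ be the affine plane, with its points in a fixed order. It has $p+1$ directions. Each direction partitions $G$ into $p$ lines of $p$ points, and two distinct points determine one direction.

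*Timing.* Period 0 has an *opening offer*, which serves every sink and costs $p^2\sqrt{qk}$. It is followed by $k$ phases. Phase $j$ begins with its *line offers*. Then, for each $a\in G$ in turn, the *point offers* for $a$ are made, after which an independent uniform signal $\zeta_{j,a}\in\mathbb F^2$ is revealed.

A node is a sequence of signals. A *checkpoint* of level $j$ is a node consisting of all signals of the first $j$ phases. Its *successors* are the checkpoints of level $j+1$ below it. The root and the leaves are the checkpoints of levels 0 and $k$.

*States.* Each checkpoint $v$ has a state $s(v)\in\mathbb F^G$. Each non-leaf checkpoint also has a direction $\delta(v)$, a mask $r_C(v)\in\mathbb F^2$ for every line $C$, and a key $\kappa_a(v)\in\mathbb F^2$ for every point $a$. Let $C(v,a)$ be the line through $a$ with direction $\delta(v)$, and put

$$w_a(v)=s_a(v)\kappa_a(v)+r_{C(v,a)}(v)\in\mathbb F^2.\tag{9}$$

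Every non-leaf node $u$ has a further mask $\mu(u)\in\mathbb F$. Let $v'$ be a successor of a checkpoint $v$ of level $j-1$. Let $u_a$ be the node on the path to $v'$ just before $\zeta_{j,a}$ is revealed. Then

$$s_a(v')=\langle w_a(v),\zeta_{j,a}\rangle+\mu(u_a),\tag{10}$$

where $\langle\cdot,\cdot\rangle$ is the standard bilinear form on $\mathbb F^2$.

An instance has *type 0* or *type 1* according as all coordinates of the root state are 0 or 1. A random instance of either type is obtained by choosing all directions, masks and keys independently and uniformly.

*Sinks and offers.* A sink consists of a point $a\in G$, the guess $\hat s_0=0$, and guesses

$$(\hat\kappa_j,\hat w_j,\hat\zeta_j,\hat s_j)\in\mathbb F^2\times\mathbb F^2\times\mathbb F^2\times\mathbb F,\qquad j=1,\ldots,k.$$

On a scenario with checkpoints $v_0,\ldots,v_k$, its demand is 1 exactly when

$$\hat\kappa_j=\kappa_a(v_{j-1})\text{ and }\hat\zeta_j=\zeta_{j,a}\text{ for all }j,\qquad\hat s_k=s_a(v_k).$$

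The offers of phase $j$ are as follows.

- For each line $C$, $s\in\mathbb F$ and $r\in\mathbb F^2$, the line offer $(C,s,r)$ costs $p/q$. It serves the sinks with $a\in C$, $\hat s_{j-1}\ne s$ and $\hat w_j=s\hat\kappa_j+r$.
- For each $a\in G$, $w\in\mathbb F^2$ and $\mu\in\mathbb F$, the point offer $(a,w,\mu)$ costs 1. It serves the sinks of point $a$ with $\hat w_j\ne w$ and $\hat s_j=\langle w,\hat\zeta_j\rangle+\mu$.

We take $m=1$, $M=q$ and $D=p^2q^{3k-1}$. Then $n=p^2q^{7k}$, $H\le4kp^2q^3$ and $\Lambda=p^2q^{3k}$. For large $q$, the size is at most $q^{14k}$.

### 5.2. Costs and information

**Lemma 1.** *Every instance of type 1 has $z^*\le2kp^2$. If $q$ exceeds an absolute constant, a random instance of type 0 has the following property with probability at least $3/4$: every non-anticipative solution that declines the opening offer has expected cost at least $qp^2/4$.*

**Proof** Consider type 1. In the phase starting at $v$, buy the line offers $(C,s,r_C(v))$ for all $s\in\mathbb F$ and all lines $C$ with direction $\delta(v)$. Buy also the point offers $(a,w_a(v),\mu(u_a))$ for all $a$. These decisions are non-anticipative and cost $2p^2$ per phase.

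For a sink with positive demand, the sequence $\hat s_0,\hat w_1,\hat s_1,\ldots,\hat w_k,\hat s_k$ starts with a wrong guess and ends with a correct one. Some wrong guess is therefore followed by a correct one. By (9) or (10), the corresponding line or point offer serves the sink. Hence $z^*\le2kp^2$.

Consider type 0. For each $a$, call the sink whose guesses are all correct *critical*. There are $p^2$ critical sinks, all with positive demand. In the phase starting at $v$, the point offer $(a,w,\mu)$ serves a critical sink only if

$$w\ne w_a(v),\qquad\langle w-w_a(v),\zeta_{j,a}\rangle=\mu(u_a)-\mu.$$

For every fixed instance, this has conditional probability at most $1/q$ when the offer is made.

The line offer $(C,s,r)$ serves the critical sink of $a\in C$ only if

$$s\ne s_a(v),\qquad(s-s_a(v))\kappa_a(v)=r_{C(v,a)}(v)-r.$$

Condition on the state, direction and masks of $v$. Over the choice of its keys, these $p$ events are independent and each has probability at most $q^{-2}$. Call the offer *overloaded* if it serves more than $2p/q^2$ critical sinks. By the Chernoff bound, this has probability at most $\exp(-p/(3q^2))$.

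For a fixed instance, let $\theta$ be the probability that the real scenario has an overloaded offer. Averaging over instances and using $k\le p$ and $q^3\le p$, we obtain, for large $q$,

$$\mathbb E\theta\le kp(p+1)q^3e^{-p/(3q^2)}\le2p^4e^{-p^{1/3}/3}\le\tfrac18.$$

By Markov's inequality, $\theta\le1/2$ with probability at least $3/4$.

Fix such an instance and a solution that declines the opening offer. Let $Z$ be its expected payment of fixed charges. Point offers, and line offers that are not overloaded, serve at most $2/q$ critical sinks per unit of charge in expectation. The expected number of critical sinks served is thus at most $2Z/q+p^2\theta$. Each unserved sink costs $q\ge q/2$, so the expected total cost is at least

$$Z+\frac q2\Big(p^2-\frac{2Z}q-p^2\theta\Big)\ge\frac{qp^2}4.\qquad\square$$

**Lemma 2.** *Suppose that a policy makes at most $B$ calls before its first decision. Its probabilities of buying the opening offer on a random instance of type 0 and of type 1 differ by at most $B(3/\sqrt p)^k$.*

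**Proof** We strengthen the policy by telling it all the keys and letting it query the state of any leaf. It can then reproduce a simulator call by drawing the signals itself and making one query. Fix the keys and its internal randomness, so that the policy is deterministic.

*Exposed checkpoints.* A leaf is exposed if it has been queried. For a non-leaf checkpoint $v$, let $E(v)$ be the set of its exposed successors. Let $A(v)$ be the set of points $a$ such that the paths to two members of $E(v)$ first differ at the signal for $a$. We call $v$ exposed if either

1. $|A(v)|\ge\sqrt p$, or
2. two distinct points of $A(v)$ determine the direction $\delta(v)$.

Adding a path to a tree creates at most one new branching node. Thus each new member of $E(v)$ adds at most one point to $A(v)$, and $|A(v)|\le|E(v)|$. Exposed checkpoints remain exposed, and a query can expose only checkpoints on the path to its leaf.

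After each query, we also tell the policy which checkpoints are exposed, together with their states and directions. If a query exposes the root, we stop without answering it. A *record* is the list of queries and answers up to some moment at which the root is not exposed.

*Probability of a record.* Fix a record. Its occurrence is equivalent to the following conditions, with $E(v)$ and $A(v)$ taken at the end of the record:

(a) each exposed non-leaf checkpoint has its recorded direction, and the direction of each unexposed non-leaf checkpoint $v$ is not determined by two points of $A(v)$;

(b) for each non-leaf checkpoint $v$, the members of $E(v)$ have their recorded states.

Indeed, the sets $A(v)$ only grow, so these conditions reproduce every answer in turn.

Fix directions satisfying (a), and consider an unexposed non-leaf checkpoint $v$. The points of $A(v)$ lie on distinct lines with direction $\delta(v)$. By (9), the vectors $w_a(v)$ for $a\in A(v)$ are independent and uniform, whatever $s(v)$ is.

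If $a\notin A(v)$, members of $E(v)$ that share the node $u_a$ also share the signal for $a$. By (10), their states have a common coordinate $a$. The masks $\mu(u_a)$ make these common values independent and uniform. These values are also independent of all the vectors $w_{a'}(v)$ and of the coordinates indexed by $A(v)$.

The joint law of the states of $E(v)$ therefore depends neither on $s(v)$ nor on the admissible value of $\delta(v)$. In particular, the condition at $v$ in (b) has a conditional probability $\phi_v$, given $s(v)$, that is determined by the record. For an exposed $v$, let $\phi_v$ be the corresponding probability given its recorded state and direction.

Given all earlier masks, the conditions at different checkpoints of one level involve independent masks. Moreover, the recorded state of an exposed checkpoint is imposed by the condition at its predecessor. Integrating over the masks from the last phase to the first shows that (b) has probability $\prod_v\phi_v$.

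This product depends neither on the root state nor on the directions of unexposed checkpoints. Hence each record has the same probability under both types. Also, given a record, the directions of unexposed checkpoints are independent, and each is uniform on the values allowed by (a).

*Probability of exposing the root.* Condition on a record, and let $v_0,\ldots,v_k$ be the checkpoints on the path to the next queried leaf. The query can newly expose $v_{j-1}$ only if it newly exposes $v_j$. The latter event depends only on the directions of $v_j,\ldots,v_{k-1}$.

Suppose that this event occurs and that $v_{j-1}$ was unexposed. Before the query, $|A(v_{j-1})|<\sqrt p$. Fewer than $p/2$ directions were therefore excluded, and $\delta(v_{j-1})$ is conditionally uniform on more than $p/2$ values. One new point determines fewer than $\sqrt p$ additional directions. Rule 2 thus exposes $v_{j-1}$ with conditional probability at most $2/\sqrt p$.

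Let $X_j$ be the final number of exposed checkpoints of level $j$. Summing over queries, the expected number first exposed by rule 2 at level $j-1$ is at most $2\mathbb EX_j/\sqrt p$. A checkpoint exposed by rule 1 has at least $\sqrt p$ exposed successors, so there are at most $X_j/\sqrt p$ of these. Consequently,

$$\mathbb EX_{j-1}\le\frac3{\sqrt p}\,\mathbb EX_j.$$

Since $X_k\le B$, the root is exposed with probability at most $B(3/\sqrt p)^k$ under either type. All other outcomes have the same probabilities under both types, which proves the lemma. □

### 5.3. The number of scenarios

**Proof of Theorem 3** For $B=q^{k^2}$ and $q\ge144$, the inequality $p\ge q^{3k}$ gives $B(3/\sqrt p)^k\le1/4$.

Suppose first that the policy buys the opening offer with probability at least $1/4$ on a random instance of type 1. It then does so on some fixed instance of this type. By Lemma 1, its ratio on that instance is at least

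$$\frac14\cdot\frac{p^2\sqrt{qk}}{2kp^2}=\frac18\sqrt{\frac qk}.$$

Otherwise, by Lemma 2, it declines with probability at least $1/2$ on a random instance of type 0. With probability at least $1/4$, it declines and the instance has the property of Lemma 1. It therefore declines with probability at least $1/4$ on some fixed instance with that property.

On this instance, the first decision is independent of the real scenario. Conditional on declining, the policy is a mixture of non-anticipative solutions and costs at least $qp^2/4$ in expectation. Buying the opening offer shows that $z^*\le p^2\sqrt{qk}$. The ratio is thus at least

$$\frac14\cdot\frac{qp^2/4}{p^2\sqrt{qk}}=\frac1{16}\sqrt{\frac qk}.\qquad\square$$

Let $B(N,R)$ be the least bound on the total number of calls with which some policy has worst-case ratio at most $R$ on all instances of size at most $N$.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $N$ and all $R$ with $(\ln N)^2\le R\le N^{1/56}$,*

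$$N^{c_1\ln N/\ln R}\le B(N,R)\le N^{c_2\ln N/\ln R}.$$

*The upper bound is attained by the layered policy. The lower bound holds for the first decision on set cover instances.*

**Proof** For the upper bound, take $W+1=\lceil4\ln N/\ln R\rceil$. Then $\Lambda^{1/(W+1)}\le R^{1/4}$, and $2(W+1)\le\ln N\le R^{1/2}$ for large $N$. By Theorem 1, the ratio is at most $R$. Since $1+HS\le9N^5\le N^6$, the number of calls is at most $N^{24\ln N/\ln R}$.

For the lower bound, choose a prime $q$ with $256R^3<q\le1024R^3$. For large $N$, we have $q_0\le q\le R^4$. Put

$$k=\Big\lfloor\frac{\ln N}{14\ln q}\Big\rfloor.$$

Then $1\le k\le R$ and $q^{14k}\le N$, while $\frac1{16}\sqrt{q/k}>R$. Also, $k\ge\ln N/(28\ln q)$. By Theorem 3,

$$\ln B(N,R)\ge k^2\ln q\ge\frac{(\ln N)^2}{784\ln q}\ge\frac{(\ln N)^2}{3136\ln R}.\qquad\square$$

The lower bound transfers to the multi-stage set cover model of [14], in which every set can be bought at every stage. Replace the spot price by singleton sets of price $q$ at the last stage, and give each set the price $qp^2$ outside its own period. A purchase at this price serves at most $1/q$ critical sinks per unit of cost, so both lemmas are unchanged. All ratios between prices are polynomial in the size. Hence no algorithm for that model achieves a polylogarithmic ratio with a number of samples polynomial in the input size, the price ratio and the number of stages.

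## 6. Conclusions

For the multi-sink problem with lane capacities, a spot price and a conditional simulator, we have determined the worst-case value of additional stages and of additional scenarios. The best ratio at a fixed depth $W$ has order $\Lambda^{1/(W+1)}$, and this bound holds for every deadline. In the range of Theorem 4, the layered rolling horizon policy uses an optimal number of scenarios among all methods, up to a constant factor in the exponent.

For a planner, the policy suggests letting the scenarios reach the deadline, and buying capacity according to the shortfall that a simpler policy is predicted to leave. Our sample sizes are worst-case bounds, and we have not tested the policy numerically.

Our lower bounds use many sinks and demands that depend on earlier signals. They do not settle the case of a single sink, or that of known demands and stage-wise independent offers. The upper bound does not cover capacities shared among several sinks.
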